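# Conditional hardness of bounding the chi measure and Hoffman constant in the real model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that no deterministic polynomial-time algorithm in the real model of computation returns a finite upper bound, however crude, on the chi measure or the Hoffman constant of every full column rank matrix, unless Blum integers can be factored with inverse-polynomial probability in randomized polynomial time in the same model. This holds already for matrices with at most three nonzero entries per row. The threshold is sharp: with at most two nonzero entries per row, a finite upper bound can be computed in polynomial time.

## 1 Introduction

We give a conditional lower bound on the cost of computing *any* upper bound on two condition measures of a real matrix: the chi measure [6] and the Hoffman constant [9].

Let $A\in\mathbb R^{m\times n}$ have full column rank. An upper bound on $H(A)$ turns Hoffman's Lemma into an explicit error bound for $Ax\le b$. An upper bound on $\chi(A)$, or on its variant $\bar\chi(A)$, gives an explicit guarantee on the running time of Vavasis and Ye's algorithm for linear programming [23]. The original version of that algorithm required such a bound as input, a requirement removed in [13].

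Our point of departure is the work of Peña, Vera, and Zuluaga [16]. They prove that $\chi(A)=H(\mathbf A)$, where $\mathbf A$ stacks $A$ and $-A$. Combined with the algorithm in [17], this gives a procedure to estimate $\chi(A)$. They propose it as a way to identify linear programs that are solvable in polynomial time in the real model. The procedure can take exponential time. We ask whether it could be made polynomial by giving up all accuracy.

Earlier results do not decide this question. Building on Khachiyan [11], Tunçel [21] showed that approximating $\bar\chi(A)$ within a factor $2^{\operatorname{poly}(n)}$ is NP-hard. That result concerns accuracy: in the bit model, Cramer's rule immediately gives a finite upper bound. In the real model, Dadush, Huiberts, Natura, and Végh [5] compute a *lower* estimate of $\bar\chi(A)$ whose error depends on another unknown condition measure. Peña [15] gives a tractable upper bound on the smaller Hoffman constant of the homogeneous system $Ax\le0$.

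Our main result (Theorem 1) turns any polynomial-time upper bound on $H(\cdot)$ or $\chi(\cdot)$ into an attack on every pseudorandom function given by polynomial-size Boolean formulas. By a theorem of Naor and Reingold [14], it then yields a factoring algorithm (Corollary 1). The attack runs in the real model. It runs in the bit model if the upper bound is computed in strongly polynomial time. Thus, under a stronger assumption than Tunçel's, we exclude upper bounds of every quality. The hard matrices have at most three nonzero entries per row, and Theorem 2 shows that two do not suffice.

The proof rests on the following observation. As a function of one entry of the matrix, an upper bound must blow up wherever a nonsingular $n\times n$ submatrix becomes singular. An algorithm with $t$ steps can blow up at only $2^{O(t)}$ points. Hence it can tell such a point from a random integer with far more than $t$ digits. We construct matrices of small dimension for which one such point is a very long pseudorandom integer.

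This use of cryptography is in the spirit of Kearns and Valiant [10] and of Razborov and Rudich [18]. Aaronson and Drucker [1] proposed looking for algebraic analogues of pseudorandom functions. We also borrow the encoding of formulas by determinants [22], the packing of many evaluations by Chinese remaindering [20], and the hybrid argument [8].

## 2 Definition of $\chi(\cdot)$, $H(\cdot)$, and estimators

Vector norms are Euclidean and matrix norms are spectral. Let $A\in\mathbb R^{m\times n}$ have full column rank, and let $D$ range over the positive diagonal $m\times m$ matrices. Put $A_D^\dagger:=(A^{\mathsf T}DA)^{-1}A^{\mathsf T}D$ and
$$\chi(A):=\sup_D\|A_D^\dagger\|,\qquad \bar\chi(A):=\sup_D\|AA_D^\dagger\|,\qquad \bar\chi^*(A):=\inf_D\bar\chi(DA).$$
The *Hoffman constant* $H(A)$ is the least number such that
$$\operatorname{dist}(u,\{x:Ax\le b\})\le H(A)\,\|(Au-b)_+\|$$
for all $u$ and all $b$ for which $Ax\le b$ is feasible.

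Write $A_J$ for the submatrix of rows indexed by $J$. The first identity below is from [6] and the remaining relations can be found in [16].

**Proposition 1.** *Let $A$ have full column rank and let $\mathbf A=\begin{bmatrix}A\\-A\end{bmatrix}$. Then*
$$\max_{\substack{|J|=n\\ A_J\text{ nonsingular}}}\|A_J^{-1}\|=\chi(A)=H(\mathbf A)\ge H(A).$$

An algorithm in the *real model* [4] performs $+,-,\times,/$ and comparisons on real numbers at unit cost. It may have finitely many built-in constants. We also allow square roots, but not the floor function. A polynomial-time algorithm in this model is *strongly polynomial* if it uses no square roots or irrational constants and, on rational inputs, generates only numbers of polynomial encoding size.

Let $\mathcal A_k$ be the class of real full column rank matrices with at most $k$ nonzero entries per row. An *estimator* for $H(\cdot)$ on $\mathcal A_k$ is a deterministic algorithm in the real model that, given any $A\in\mathcal A_k$, returns a real number $U\ge H(A)$. Nothing else is required of $U$. Estimators for the other measures are defined likewise.

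A *formula sampler* is a randomized polynomial-time Turing machine that, given $\lambda$ in unary, outputs a Boolean formula $F$ in $\lambda$ variables, with binary AND gates and NOT gates. A *distinguisher* is a randomized algorithm that draws examples $(u,\ell)$, with independent uniform $u\in\{0,1\}^\lambda$, and then accepts or rejects. Consider two situations:

- all labels are $\ell=F(u)$, for one hidden formula $F$ drawn from the sampler;
- the labels are independent fair bits.

The *advantage* of the distinguisher is its acceptance probability in the first situation minus that in the second.

A *Blum integer* is a product of two distinct primes congruent to $3$ modulo $4$. Fix any randomized polynomial-time generator of Blum integers with $\lambda$-bit factors. Statements about factoring refer to its output.

**Proposition 2** (Naor and Reingold [14]). *There is a formula sampler with the following property. Given as a black box a distinguisher that draws polynomially many examples and has inverse-polynomial advantage, a randomized polynomial-time algorithm factors Blum integers with inverse-polynomial probability.*

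The functions in [14] resist even adaptively chosen queries. They are computed by constant-depth threshold circuits built from the key in polynomial time, and such circuits convert to formulas in polynomial time.

## 3 Hardness of bounding $\chi(\cdot)$ and $H(\cdot)$

A *time bound* is a nondecreasing integer function $T(m)\ge m$ that is computable in time polynomial in $T(m)$. Our main result is the following reduction.

**Theorem 1.** *For every formula sampler there is a positive integer $c$ with the following property. Let $T$ be a time bound with $T(m)\le 2^{m^{1/(2c)}}$ for large $m$. Suppose $H(\cdot)$ or $\chi(\cdot)$ has an estimator on $\mathcal A_3$ that takes at most $T(m)$ steps on matrices with $m$ rows. Then there is a distinguisher in the real model that runs in time polynomial in $T(\lambda^c)$ and has advantage at least $\lambda^{-c}$ for all large $\lambda$.*

*If the estimator is strongly polynomial, the distinguisher can be taken to be a randomized polynomial-time Turing machine.*

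**Corollary 1.** *If any of $H(\cdot),\chi(\cdot),\bar\chi(\cdot),\bar\chi^*(\cdot)$ has a polynomial-time estimator on $\mathcal A_3$, then Blum integers can be factored with inverse-polynomial probability in randomized polynomial time in the real model. A strongly polynomial estimator for $H(\cdot)$ or $\chi(\cdot)$ on $\mathcal A_3$ gives the same conclusion in the bit model.*

*Proof.* For $H(\cdot)$ and $\chi(\cdot)$, combine Theorem 1 and Proposition 2. The identity $A_D^\dagger=A_I^\dagger AA_D^\dagger$ gives $\chi(A)\le\|A_I^\dagger\|\,\bar\chi(A)$, and $\|A_I^\dagger\|$ is at most the easily computed Frobenius norm. This covers $\bar\chi(\cdot)$. Finally, [5, Theorem 2.5] computes in polynomial time a number $\eta$ with $\eta\le\bar\chi(A)\le m\,\bar\chi^*(A)^2\eta$. This covers $\bar\chi^*(\cdot)$. □

Theorem 1 also has a quantitative consequence. Suppose that for some $\delta>0$ some formula sampler has no real-model distinguisher with running time $2^{\lambda^\delta}$ and inverse-polynomial advantage. Then for some $\theta>0$, no estimator for $H(\cdot)$ or $\chi(\cdot)$ on $\mathcal A_3$ runs in time $O(2^{m^\theta})$.

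Some assumption is to be expected. If $\mathrm P_{\mathbb R}=\mathrm{NP}_{\mathbb R}$, then a maximizer $J$ in Proposition 1 can be found in polynomial time, so an unconditional lower bound would separate these classes. We know of no polynomial-time factoring algorithm in the real model; Shamir's algorithm [19] needs integer division. See [2] for the power of the real model on Boolean inputs.

The proof of Theorem 1 uses the following matrices. Let $n\ge2$ and let $\Xi$ be a nonempty finite list of real numbers. A *$\Xi$-chain* of length $n$ is a sequence $z_1,\dots,z_n$ in which $z_1=1$ and every later term has the form
$$z_k=z_i+\xi z_{i'}\qquad\text{with } i,i'<k,\ \ \xi\in\Xi.$$
Its *value* is $z_n$. For $y\in\mathbb R$, let $A(\Xi,y)$ be the matrix with $n$ columns whose rows are
$$e_1,\qquad e_n-ye_1,\qquad e_k-e_i-\xi e_{i'}\quad(1\le i,i'<k\le n,\ \xi\in\Xi).$$
It has at most $2+n^3|\Xi|$ rows and contains a unit triangular submatrix of order $n$. Thus both $A(\Xi,y)$ and its stacked version $\mathbf A(\Xi,y)$ belong to $\mathcal A_3$.

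Fix an estimator for $H(\cdot)$ on $\mathcal A_3$, and let $U(y)>0$ be its output on $\mathbf A(\Xi,y)$. Say that an integer $y$ *passes the test* for $\Xi$ if
$$U\Big(y+\frac1{\mu+2}\Big)>\mu,\qquad\text{where }\mu:=\max\big\{U(y-\tfrac12),\,U(y+\tfrac12)\big\}.\tag{1}$$
The test takes three calls to the estimator. The next two propositions show that all integer values of chains pass it and that few integers do.

**Proposition 3.** *Every integer that is the value of a $\Xi$-chain of length $n$ passes the test.*

*Proof.* Let $z\in\mathbb R^n$ be the chain, let $y=z_n$, and let $\epsilon>0$. Let $B$ be the square submatrix of $A(\Xi,y+\epsilon)$ formed by the $n-1$ rows that express the steps of the chain, followed by the row $e_n-(y+\epsilon)e_1$. The kernel of the first $n-1$ rows is spanned by $z$, and $Bz=(0,\dots,0,-\epsilon)^{\mathsf T}$. Hence $B$ is nonsingular, and Proposition 1 gives
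$$U(y+\epsilon)\ge\chi(A(\Xi,y+\epsilon))\ge\|B^{-1}\|\ge\frac{\|z\|}{\epsilon}\ge\frac1\epsilon.$$
Take $\epsilon=1/(\mu+2)$. □

**Proposition 4.** *There is an absolute integer constant $C\ge1$ with the following property. If the estimator takes at most $t\ge1$ steps on $\mathbf A(\Xi,y)$ for every real $y$, then at most $2^{Ct}$ integers pass the test for $\Xi$.*

*Proof.* With $\Xi$ fixed, the estimator unrolls into an algebraic computation tree of depth $O(t)$ with the single input $y$. Modify the tree in three ways:

- before each square root, test whether the radicand is zero, and if so use the constant $0$ as the result;
- along with each value, compute its derivative in $y$ by the chain rule;
- at the end, test the sign of the derivative of the output.

The depth remains $O(t)$. Ben-Or [3] shows that, in a tree of depth $d$ with one real input, the inputs reaching a given leaf form a set with $2^{O(d)}$ connected components. His bound allows square roots and is independent of the real constants in the tree. Thus $\mathbb R$ splits into $2^{O(t)}$ intervals, possibly single points, on each of which the path is fixed.

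Along a fixed path all divisors are nonzero and all radicands are positive. So on each interval $U$ agrees with a differentiable function whose derivative has constant sign, and $U$ is monotone there.

If $y$ satisfies (1), then $U$ is not monotone on $[y-\frac12,y+\frac12]$. This segment therefore contains an endpoint of one of the intervals. Each endpoint lies in at most two such segments. □

Note that the bound in Proposition 4 does not depend on the magnitude of the numbers in $\Xi$.

*Proof of Theorem 1.* Since $\chi\ge H$, we may assume that the estimator is for $H(\cdot)$. Throughout, $\lambda$ is sufficiently large.

Let $S=S(\lambda)$ be an integer polynomial that bounds the number of nodes of the sampled formulas. We use
$$n:=2+8S\lambda+S\lambda(S\lambda+\lambda+1)$$
and lists $\Xi$ of length at most $3+S\lambda(\lambda^2+1)$. Choose $c$ so that the matrices $\mathbf A(\Xi,y)$ have at most $\lambda^c$ rows. This choice depends only on the sampler, and $\lambda^c\ge n>8S\lambda$. Put
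$$L:=C\,T(\lambda^c)+1.$$
Then $L>8S\lambda$ and $\log L=O(\sqrt\lambda)$.

*The moduli.* Let $R_0:=2^{8S\lambda}$. For $j\ge1$, let $Q_j$ be the largest product of an initial segment of the primes such that $Q_j^{4S}\le R_{j-1}$, and let
$$R_j:=Q_jR_{j-1}.$$
We have $Q_j\ge6$. The first prime not dividing $Q_j$ is at most any prime factor of $Q_j-1$, so it is smaller than $Q_j$. Maximality gives $Q_j^{8S}>R_{j-1}$. Hence
$$\Big(1+\frac1{8S}\Big)\log R_{j-1}\le\log R_j\le\Big(1+\frac1{4S}\Big)\log R_{j-1}.$$
In particular, $\log R_j$ at least doubles every $8S$ steps. Let $h$ be the first index with $R_h\ge2^L$. Then
$$1\le h\le8S\lceil\log_2L\rceil\le S\lambda,\qquad 2^L\le R_h\le2^{2L}.\tag{2}$$

*The list.* For each $j\in\{1,\dots,h\}$, each prime $p\mid Q_j$, and each $\beta\in\{0,\dots,\lambda-1\}$, draw an independent uniform point $u_{j,p,\beta}\in\{0,1\}^\lambda$. By the Chinese remainder theorem there are unique vectors $x_{j,\beta}\in\{0,\dots,Q_j-1\}^\lambda$ with
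$$x_{j,\beta}\equiv u_{j,p,\beta}\pmod p\qquad\text{for all primes }p\mid Q_j.$$
Let $\Xi$ consist of $0,-1,2$, the numbers $Q_j$, and the coordinates of the vectors $x_{j,\beta}$. By (2), its length is as required.

*The recursion.* For a formula $F$, let $\hat F$ be the integer polynomial obtained by replacing AND by multiplication and NOT by $g\mapsto1-g$. It agrees with $F$ on Boolean inputs. Draw independent formulas $F_1,\dots,F_h$ from the sampler and put
$$v_j:=\sum_{\beta=0}^{\lambda-1}2^\beta\hat F_j(x_{j,\beta}).$$
By construction,
$$v_j\equiv\sum_{\beta=0}^{\lambda-1}2^\beta F_j(u_{j,p,\beta})\pmod p\qquad\text{for all primes }p\mid Q_j.\tag{3}$$

For $j=0,\dots,h$, define the experiment $E_j$ as follows. Draw $y_j$ uniformly from $\{0,\dots,R_j-1\}$, independently of everything else. Compute
$$y_k:=Q_ky_{k-1}+v_k,\qquad k=j+1,\dots,h,\tag{4}$$
and output $(\Xi,y_h)$. Let $\pi_j$ be the probability that $y_h$ passes the test for $\Xi$.

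**Claim.** (a) In $E_0$, the integer $y_h$ is always the value of a $\Xi$-chain of length $n$. (b) For every $j\ge1$ we have $|v_j|\le2^\lambda\sqrt{R_{j-1}}$.

Part (a) and Proposition 3 give $\pi_0=1$. In $E_h$ the integer $y_h$ is uniform and independent of $\Xi$. So Proposition 4 and (2) give $\pi_h\le2^{L-1}/R_h\le1/2$.

*The distinguisher.* It proceeds as follows.

1. Choose $j\in\{1,\dots,h\}$ uniformly.
2. For each prime $p\mid Q_j$ and each $\beta$, draw an example $(u_{j,p,\beta},\ell_{p,\beta})$. Draw the points $u_{k,p,\beta}$ with $k\ne j$ uniformly, and form $\Xi$.
3. Compute $r\in\{0,\dots,Q_j-1\}$ with $r\equiv\sum_\beta2^\beta\ell_{p,\beta}\pmod p$ for all primes $p\mid Q_j$.
4. Draw $s$ uniformly from $\{0,\dots,R_{j-1}-1\}$ and set $y_j:=Q_js+r$.
5. Sample $F_{j+1},\dots,F_h$ and compute $y_h$ by (4). Accept if $y_h$ passes the test for $\Xi$.

The uniform choices can be made with fair coins up to a total error $2^{-\lambda}$.

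Suppose first that the labels come from a hidden formula, which we call $F_j$. By (3), $r=v_j\bmod Q_j$. In $E_{j-1}$ we have
$$y_j=Q_j\big(y_{j-1}+\lfloor v_j/Q_j\rfloor\big)+r.$$
Condition on $\Xi$ and $F_j$. Then $y_{j-1}+\lfloor v_j/Q_j\rfloor$ is distributed as $s$ shifted by an integer of absolute value at most $|v_j|$. By part (b) of the claim, the two distributions have total variation distance at most
$$\frac{|v_j|}{R_{j-1}}\le\frac{2^\lambda}{\sqrt{R_0}}\le2^{-\lambda}.$$
So, given $j$, the distinguisher accepts with probability at least $\pi_{j-1}-2^{-\lambda}$.

Suppose next that the labels are independent fair bits. The sums $\sum_\beta2^\beta\ell_{p,\beta}$ are then uniform on $\{0,\dots,2^\lambda-1\}$, independent of each other and of $\Xi$. Hence $r$ is independent of $\Xi$ and is within total variation distance $2^{-\lambda}\sum_{p\mid Q_j}p$ of uniform. The primes in this sum are among the first $2L$ primes, so they add up to $O(L^3)=2^{O(\sqrt\lambda)}$. If $r$ were exactly uniform, $y_j$ would be distributed as in $E_j$. So, given $j$, the distinguisher accepts with probability at most $\pi_j+2^{-\lambda+O(\sqrt\lambda)}$.

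Averaging over $j$, the advantage is at least
$$\frac1h\sum_{j=1}^h(\pi_{j-1}-\pi_j)-2^{-\lambda/2}\ \ge\ \frac1{2S\lambda}-2^{-\lambda/2}\ \ge\ \lambda^{-c}.$$

All integers above have $O(L)$ bits. Apart from the test (1), the distinguisher is therefore a Turing computation of length polynomial in $L$. The test takes $O(T(\lambda^c))$ further steps in the real model. If the estimator is strongly polynomial, take $T$ to be a polynomial. Then $\mu$ and the three inputs to the estimator are rational of polynomial size, so the test also runs in polynomial time in the bit model.

It remains to prove the claim. For (a), start with $z_1=1$ and $z_2=z_1-z_1=0$. Let $x$ be a vector with coordinates in $\Xi$, and let $z$ be a term of the chain. By induction on a formula $G$, we can reach $\hat G(x)z$ in at most as many steps as $G$ has nodes:

- a variable takes the single step $z_2+x_iz$;
- a conjunction applies its two subformulas one after the other;
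- the negation of $G'$ takes the extra step $z+(-1)\,\hat G'(x)z$.

Horner's rule with the multiplier $2$ produces $y_0$ from its binary digits in $8S\lambda$ steps. It also produces each $v_j$ in at most $S\lambda+\lambda$ steps, and (4) takes one more. Since $h\le S\lambda$, we reach $y_h$ within $n$ terms. The multiplier $0$ pads the chain to length exactly $n$.

For (b), let $Q=Q_j$ and $x\in[0,Q]^\lambda$. We show that a formula $G$ with $k$ leaves satisfies
$$\max\{|\hat G(x)|,\,|1-\hat G(x)|\}\le\tfrac12(2Q)^k.$$
This holds for a variable and is preserved by negation. For a conjunction, induction gives $|\hat G(x)|\le\frac14(2Q)^k$, and the bound follows because $\frac14(2Q)^k\ge1$. Therefore $|\hat F_j(x_{j,\beta})|\le Q_j^{2S}\le\sqrt{R_{j-1}}$. Summing over $\beta$ with weights $2^\beta$ gives (b). □

## 4 Matrices with two nonzero entries per row

The class $\mathcal A_3$ is the first on which estimation can be hard.

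**Theorem 2.** *The measures $\chi(\cdot)$ and $H(\cdot)$ have a polynomial-time estimator on $\mathcal A_2$.*

The estimator uses repeated squaring, and we make no claim about the size of its numbers. It is based on a multiplicative version of the decomposition of Frank and Tardos [7]. For $x\in\mathbb R^N_{++}$ and $w\in\mathbb Z^N$, write $x^w:=\prod_ix_i^{w_i}$. Logarithms in this section are natural.

**Proposition 5.** *Given $x\in\mathbb R^N_{++}$, one can compute in polynomial time in the real model a number $g(x)\in(0,1]$ such that $|\log x^w|\ge g(x)$ for all $w\in\{-1,0,1\}^N$ with $x^w\ne1$.*

*Proof.* Invert the entries smaller than $1$ and delete those equal to $1$. If none remain, return $1$. Otherwise let $N$ be the number of remaining entries, assume that $x_1$ is the largest, and put $\alpha_i:=\log x_i/\log x_1\in(0,1]$.

Each binary digit of $\alpha_i$ costs $O(1)$ operations. Start from $\zeta=x_i$ and square $\zeta$ repeatedly. Whenever the result is at least $x_1$, record the digit $1$ and divide by $x_1$. Otherwise record the digit $0$.

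Let $\bar q:=2^{N^2}(4N)^N$, and compute rationals $\tilde\alpha_i$ within $1/(4N\bar q)$ of $\alpha_i$. The simultaneous approximation algorithm of [12] finds in polynomial time integers $p_i$ and $1\le q\le\bar q$ with $|q\tilde\alpha_i-p_i|\le1/(4N)$. Thus $|q\alpha_i-p_i|\le1/(2N)$, and in particular $p_1=q$.

Compute $x_i':=x_i^q/x_1^{p_i}$ by repeated squaring. Then $x_1'=1$, and for all $w\in\{-1,0,1\}^N$,
$$q\log x^w=(p^{\mathsf T}w)\log x_1+\log (x')^w,\qquad|\log (x')^w|\le\tfrac12\log x_1.$$
If $p^{\mathsf T}w\ne0$, then $q|\log x^w|\ge\frac12\log x_1\ge\frac12(1-1/x_1)$. If $p^{\mathsf T}w=0$, then $q\log x^w=\log(x')^w$. So we may return
$$g(x):=\frac1q\min\Big\{\frac{1-1/x_1}{2},\ g(x')\Big\}.$$
Each recursive call removes at least one entry. □

*Proof of Theorem 2.* Let $x\in\mathbb R^N_{++}$, with $N\le2m$, list the absolute values of the nonzero entries of $A$. Let $x_{\min}$ and $x_{\max}$ be the smallest and largest of them, and let $g=g(x)$.

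We show by induction that every nonsingular submatrix $B$ of order $k$ has $|\det B|\ge(gx_{\min})^k$. If some row or column of $B$ has a single nonzero entry, expand along it. Otherwise every row and every column has exactly two. After permutations, $B$ is then block diagonal and each block is supported on a cycle.

A block of order $k'$ has determinant $\pm a\pm b$, where $a\ge b\ge x_{\min}^{k'}$ are products of disjoint sets of entries of $x$. Its absolute value is either $a+b$, or $a-b$ with $a>b$. In the latter case $a-b\ge b\log(a/b)\ge gb$. So in both cases it is at least $(gx_{\min})^{k'}$, which completes the induction.

Since $\|A_J^{-1}\|\le\|A_J\|^{n-1}/|\det A_J|$, Proposition 1 gives
$$H(A)\le\chi(A)\le\frac{(Nx_{\max})^{n-1}}{(gx_{\min})^n}.$$
The estimator returns the right-hand side. □

## 5 Conclusion

Assuming that factoring Blum integers is hard in the real model, the procedure of [16] cannot be replaced by a deterministic polynomial-time one, even if any finite upper bound on $\chi(A)$ is acceptable. The obstruction appears with three nonzero entries per row and is absent with two.

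It is instructive to compare this with Renegar's distance to ill-posedness $\mathcal R(\hat A)$, the distance from $\hat A$ to the matrices for which $\hat Ax<0$ is infeasible. By [16], if $A$ has no zero rows then $\chi(A)$ is the maximum of $1/\mathcal R(\hat A)$ over the row signings $\hat A$ of $A$ for which $\hat Ax<0$ is feasible. Any solution of $\hat Ax\le-\mathbf 1$ satisfies $1/\mathcal R(\hat A)\le\|x\|$, so each term is bounded by solving one linear program. A recent preprint [24], on which our results do not depend, announces a strongly polynomial algorithm for linear programming. With such an algorithm, every single term can be bounded in strongly polynomial time. By Corollary 1, doing the same for their maximum would factor Blum integers in the bit model.

## References

[1] S. Aaronson and A. Drucker. Arithmetic natural proofs theory is sought. Blog post, *Shtetl-Optimized*, 2008.

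[2] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, and P. Miltersen. On the complexity of numerical analysis. *SIAM Journal on Computing*, 38(5):1987–2006, 2009.

[3] M. Ben-Or. Lower bounds for algebraic computation trees. In *Proceedings of STOC*, pages 80–86, 1983.

[4] L. Blum, F. Cucker, M. Shub, and S. Smale. *Complexity and Real Computation*. Springer, 1998.

[5] D. Dadush, S. Huiberts, B. Natura, and L. Végh. A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. *arXiv preprint arXiv:1912.06252*, 2019.

[6] A. Forsgren. On linear least-squares problems with diagonally dominant weight matrices. *SIAM Journal on Matrix Analysis and Applications*, 17(4):763–788, 1996.

[7] A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7(1):49–65, 1987.

[8] O. Goldreich. *Foundations of Cryptography: Basic Tools*. Cambridge University Press, 2001.

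[9] A. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49(4):263–265, 1952.

[10] M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41(1):67–95, 1994.

[11] L. Khachiyan. On the complexity of approximating extremal determinants in matrices. *Journal of Complexity*, 11(1):138–153, 1995.

[12] A. Lenstra, H. Lenstra, and L. Lovász. Factoring polynomials with rational coefficients. *Mathematische Annalen*, 261:515–534, 1982.

[13] N. Megiddo, S. Mizuno, and T. Tsuchiya. A modified layered-step interior-point algorithm for linear programming. *Mathematical Programming*, 82:339–355, 1998.

[14] M. Naor and O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *Journal of the ACM*, 51(2):231–262, 2004.

[15] J. Peña. An easily computable upper bound on the Hoffman constant for homogeneous inequality systems. *arXiv preprint arXiv:2302.02193*, 2023.

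[16] J. Peña, J. Vera, and L. Zuluaga. Equivalences among the chi measure, Hoffman constant, and Renegar's distance to ill-posedness. *arXiv preprint arXiv:1905.06366*, 2019. Revised in 2020 as *Equivalence and invariance of the chi and Hoffman constants of a matrix*.

[17] J. Peña, J. Vera, and L. Zuluaga. New characterizations of Hoffman constants for systems of linear constraints. *Mathematical Programming*, 187(1):79–109, 2021.

[18] A. Razborov and S. Rudich. Natural proofs. *Journal of Computer and System Sciences*, 55(1):24–35, 1997.

[19] A. Shamir. Factoring numbers in $O(\log n)$ arithmetic steps. *Information Processing Letters*, 8(1):28–31, 1979.

[20] N. Smart and F. Vercauteren. Fully homomorphic SIMD operations. *Designs, Codes and Cryptography*, 71(1):57–81, 2014.

[21] L. Tunçel. Approximating the complexity measure of Vavasis-Ye algorithm is NP-hard. *Mathematical Programming*, 86(1):219–223, 1999.

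[22] L. Valiant. Completeness classes in algebra. In *Proceedings of STOC*, pages 249–261, 1979.

[23] S. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, 74(1):79–120, 1996.

[24] Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. *arXiv preprint arXiv:2612.15390*, 2026.
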